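\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\mpd}{mpd}
\newtheorem{remark}{Remark}

\title{A direct proof of Farrell's bound on the number of distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farrell proved that if a complex square matrix has $k$ distinct eigenvalues and
defectivity $d$, then after an update of rank $r$ it has at most $(r+1)k+d$
distinct eigenvalues. We derive this theorem, in full generality, from a single
equation, which confines the left eigenvectors of all the new eigenvalues to one
space of dimension at most $rk+d$. The proof uses no multiplicities of the
perturbed matrix and no canonical form. The same computation shows that
$(r+1)k+d$ bounds the degree of the minimal polynomial of the perturbed matrix,
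and it recovers refinements due to Xu and to Wang and Wu.
\end{abstract}

\begin{keywords}
distinct eigenvalues, low rank updates, left eigenvectors, Krylov methods.
\end{keywords}

\begin{AMS}
15A18, 15A03, 65F10
\end{AMS}

\section{Counting the new eigenvalues}
Farrell \cite[Theorem 1.3]{farrell2016} bounded the number of distinct
eigenvalues that a matrix can have after an update of given rank. His bound was
sharpened by Xu \cite{xu2017}, by Wang and Wu \cite{wang2016}, and by Moon and
Park \cite{moon2018}. The proofs in \cite{farrell2016,wang2016,xu2017} are
indirect: they estimate how much multiplicity each old eigenvalue must retain,
and then compute how much is left over for new ones.\footnote{We have not had
access to the proofs in \cite{moon2018}, and our comparisons do not cover them.}
The bound also follows from the description by Merzel et al.~\cite{merzel2023}
of all attainable characteristic polynomials, which relies on the Jordan form.
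In this note we read the bound directly from the equation satisfied by a new
eigenvector. The inequalities below are known, or follow readily from known
ones; the contribution is the proof.

We use the notation of \cite{farrell2016}. For $M \in \mathbb{C}^{n \times n}$,
the spectrum, regarded as a set, is $\Lambda(M)$, and an eigenvalue $\lambda$
has algebraic multiplicity $m_a(M,\lambda)$ and geometric multiplicity
$m_g(M,\lambda)$. We write $\row(\cdot)$ for the row space of a matrix.

\begin{definition}[Defectivity \cite{farrell2016}]
A matrix $M \in \mathbb{C}^{n \times n}$ has defectivity
\begin{equation} \label{eqn:defectivity}
d(M) \equiv \sum_{\lambda \in \Lambda(M)} \big(m_a(M,\lambda) - m_g(M,\lambda)\big)
     = n - \sum_{\lambda \in \Lambda(M)} m_g(M,\lambda).
\end{equation}
\end{definition}

Eigenvectors for distinct eigenvalues are linearly independent. Bases of the
eigenspaces of $M$ therefore supply $n-d(M)$ independent vectors, and $d(M)$
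further vectors complete them to a basis of $\mathbb{C}^n$.

Here is Farrell's theorem with its direct proof.

\begin{theorem}[Farrell] \label{thm:main}
For all $A, B \in \mathbb{C}^{n \times n}$, the matrix $C = A+B$ satisfies
\[
|\Lambda(C)| \le (\rk(B)+1)\,|\Lambda(A)| + d(A).
\]
\end{theorem}
\begin{proof}
Let $\lambda_1, \dots, \lambda_k$ be the distinct eigenvalues of $A$. Choose an
invertible matrix $X = [\,X_1 \ \cdots \ X_k \ \ Z\,]$ in which the columns of
$X_i$ are a basis of the eigenspace of $A$ for $\lambda_i$, and $Z$ has $d(A)$
columns. For each $\mu \in \Lambda(C) \setminus \Lambda(A)$, choose a row vector
$y \neq 0$ with $yC = \mu y$. Then, for every $i$,
\begin{equation} \label{eqn:key}
(\mu - \lambda_i)\, yX_i = y(C-A)X_i = yBX_i .
\end{equation}
Dividing by $\mu - \lambda_i \neq 0$ shows that
\[
yX \in \row(BX_1) \times \cdots \times \row(BX_k) \times \mathbb{C}^{d(A)},
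\]
a fixed space of dimension at most $k \rk(B) + d(A)$. The eigenvectors $y$ are
linearly independent, and hence so are the vectors $yX$. Thus $C$ has at most
$k \rk(B) + d(A)$ distinct eigenvalues outside $\Lambda(A)$, and it has at most
$k$ inside.
\end{proof}

\begin{corollary}
If $A$ is diagonalizable and $\rk(B) = 1$, then
$|\Lambda(A+B)| \le 2\,|\Lambda(A)|$.
\end{corollary}

\begin{remark}
The proof in \cite{farrell2016} is already elementary, and has three stages. It
first establishes $m_g(C,\lambda) \ge m_g(A,\lambda) - \rk(B)$, from
subadditivity of rank and the rank--nullity theorem. It then passes to the
algebraic multiplicities of $C$ and sums over $\Lambda(A)$. Finally it subtracts
this sum from $n$. The proofs in \cite{wang2016,xu2017} rest on the same
multiplicity inequality. All three stages are replaced here by \eqref{eqn:key}
and the independence of eigenvectors, and the only rank inequality used is
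$\rk(BX_i) \le \rk(B)$.
\end{remark}

\begin{remark}
The computation \eqref{eqn:key} is classical. For $B = 0$ it is the usual proof
that left and right eigenvectors are biorthogonal \cite[\S 1.4]{horn1985}. For a
symmetric rank one update of a diagonal matrix it gives the eigenvector formula
used by Bunch, Nielsen, and Sorensen \cite{bunch1978}. Our observation is that
it suffices for Theorem \ref{thm:main}, even for defective $A$, because the
$d(A)$ coordinates about which it says nothing can be left free.
\end{remark}

\section{Krylov iterations after an update of any rank}
Let $\mpd(M)$ be the degree of the minimal polynomial of $M$. If $M$ is
nonsingular, then unrestarted GMRES \cite{saad1986} in exact arithmetic solves
every system with matrix $M$ in at most $\mpd(M)$ iterations. Equation
\eqref{eqn:key} is the identity $(C - \lambda_i I)X_i = BX_i$ multiplied by a
left eigenvector. Multiplying it by a polynomial in $C$ instead gives a bound on
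$\mpd(C)$.

\begin{theorem} \label{thm:krylov}
For all $A, B \in \mathbb{C}^{n \times n}$, the matrix $C = A+B$ satisfies
\[
\mpd(C) \le (\rk(B)+1)\,|\Lambda(A)| + d(A).
\]
In particular, if $A$ is diagonalizable, then $\mpd(C) \le (\rk(B)+1)\mpd(A)$.
\end{theorem}
\begin{proof}
With $\lambda_i$ and $X$ as before, put $p(t) = \prod_{i=1}^k (t-\lambda_i)$ and
$q_i(t) = p(t)/(t-\lambda_i)$. Since $(C - \lambda_i I)X_i = BX_i$,
\[
p(C)X = [\, q_1(C)BX_1 \ \ \cdots \ \ q_k(C)BX_k \ \ \ p(C)Z \,].
\]
The first $k$ blocks each have rank at most $\rk(B)$, and the last has $d(A)$
columns, so
\begin{equation} \label{eqn:rank}
\rk(p(C)) \le k \rk(B) + d(A).
\end{equation}
The range of $p(C)$ is invariant under $C$. Let $g$ be the characteristic
polynomial of the restriction of $C$ to this range, with $g = 1$ if $p(C) = 0$.
The Cayley--Hamilton theorem gives $g(C)p(C) = 0$, so
$\mpd(C) \le \rk(p(C)) + k$, and the bound follows. If $A$ is diagonalizable,
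then $d(A) = 0$ and $\mpd(A) = k$.
\end{proof}

For diagonalizable $A$ and $\rk(B) = 1$, with $A$ and $C$ nonsingular, this gives
the factor of two in \cite[Theorem 2.1]{farrell2016}, understood as a comparison
of iteration counts in the worst case over right-hand sides. No separate
treatment of defective $C$ is needed. Estimates of the kind \eqref{eqn:rank} are
familiar: see \cite[Corollary 1]{merzel2023} for powers, and
\cite{beckermann2018,bernstein2000} for polynomials and rational functions of an
updated matrix.

\section{Application: the refinements of Xu and of Wang and Wu}
Again let $A, B \in \mathbb{C}^{n \times n}$ be arbitrary, and keep $C$, $k$, and
$p$ as above. The nullity of a product of square matrices is at most the sum of
their nullities. Applying \eqref{eqn:defectivity} to $C$, in which each
eigenvalue outside $\Lambda(A)$ contributes at least one to the last sum, we find
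\[
n - \rk(p(C)) \le \sum_{i=1}^k \dim\ker(C - \lambda_i I)
              \le n - d(C) - |\Lambda(C) \setminus \Lambda(A)|.
\]
By \eqref{eqn:rank}, therefore,
$|\Lambda(C) \setminus \Lambda(A)| \le k\rk(B) + d(A) - d(C)$. Adding
$|\Lambda(C) \cap \Lambda(A)| = k - |\Lambda(A) \setminus \Lambda(C)|$ yields
\begin{equation}
|\Lambda(C)| \le (\rk(B)+1)\,|\Lambda(A)| + d(A) - d(C)
                 - |\Lambda(A) \setminus \Lambda(C)|.
\end{equation}
This is the bound of Wang and Wu \cite[Theorem 2.4]{wang2016}. Dropping its last
term gives the bound of Xu \cite[Theorem 3.1]{xu2017}.

\end{document}
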